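# ON THE SMOOTHNESS OF ELLIPTIC HEMIVARIATIONAL INEQUALITIES WITH BV LAWS UNDER ALMOST EVERY LOAD AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the controlled hemivariational inequality $-\Delta y+\partial j(y)\ni g+u$, $y\in H^1_0(\Omega)$, on a smooth bounded domain of dimension $N\ge2$. The law $j'$ is any function of finite total variation; it may jump upwards or downwards. We show that for almost every load $g\in H^{-1}(\Omega)$, in the sense of prevalence, the graph of the solution map over the whole control space $L^p(\Omega)$, $N/2<p<\infty$, is a $C^1$ manifold, and we compute its tangent spaces. It follows that, for each such law, almost every load admits only finitely many solutions. For almost every load we also evaluate the Rockafellar derivative of the marginal function of a locally Lipschitz cost, and obtain an adjoint system in Fritz John form for control problems with a lower semicontinuous, directionally Lipschitz cost.

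## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with smooth boundary, let $V=H^1_0(\Omega)$, and let $N/2<p<\infty$. We are concerned with the marginal function

$$\varphi(u)=\inf\{J(y,u)\mid y\in S(u)\},\qquad u\in L^p(\Omega),\tag{1.1}$$

where $S(u)$ is the set of solutions $y\in V$ of the hemivariational inequality

$$\int_\Omega\nabla y\cdot\nabla v\,dx+\int_\Omega j^0(y;v)\,dx\ \ge\ \langle g,v\rangle+\int_\Omega uv\,dx\qquad(\forall v\in V).\tag{1.2}$$

Here $g\in V^*$ is the load, $u$ is the control, and $j^0$ is the Clarke derivative of $j(s)=\int_0^s\beta$. Throughout, the law $\beta:\mathbb R\to\mathbb R$ has finite total variation. This includes the sawtooth laws with finitely many teeth. Solutions need not be unique.

Haslinger and Panagiotopoulos [12] studied the existence of optimal controls for such inequalities. Luu [14] evaluated the Rockafellar derivative of a non-Lipschitz marginal function, and derived optimality conditions, in terms of the Clarke cones to the graph of the constraint map. For (1.2) this graph is

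$$\mathcal F=\{(y,u)\mid y\in S(u)\}.$$

For recent general evaluations see [3], [15]. To apply such results one has to know the cones to $\mathcal F$, that is, to linearize (1.2) across the jumps of $\beta$.

For monotone laws, optimality conditions can be obtained by regularization [1], and the solution map is directionally differentiable under structural assumptions on the state [6], [9]. For variational-hemivariational inequalities see [17], [21]. For a downward jump, the linearization at a regular free boundary appears in Monneau and Weiss [16]. However, regularity of the free boundary of an optimal state is rarely known in advance.

We prove that almost every load removes this difficulty for all laws, all controls and all solutions at once. The set $\mathcal F$ is then a $C^1$ manifold, and its tangent spaces are given by a linear equation $-\Delta z+\mu_yz=h$ with a signed measure $\mu_y$. No monotonicity, smallness or nondegeneracy is assumed. In particular, Smale's generic finiteness theorem [20] extends to (1.2). As far as we know, these results are new, and the differentiability at every control is new even for $j(s)=|s|$.

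The loads in question are necessarily irregular (Remark 3.1), so nothing is claimed for a prescribed smooth load. Laws of infinite variation and boundary superpotentials are not treated.

The idea that an irregular perturbation averages a discontinuous nonlinearity comes from regularization by noise for ordinary differential equations (Davie [8], Catellier and Gubinelli [4]). Its formulation by prevalence is due to Galeati and Gubinelli [10]. Our main step is an estimate of occupation densities [11] which is uniform over infinite dimensional balls of perturbations. It combines a martingale argument in the manner of Shmerkin and Suomala [19] with the adaptive partitions of Birman and Solomyak [2].

Section 2 contains this estimate. Section 3 describes $\mathcal F$, proves finiteness, and evaluates the Rockafellar derivative of $\varphi$. Section 4 gives the optimality conditions.

## 2. An evaluation of the level sets of almost every function

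We equip $V$ with the scalar product $(z,v)=\int_\Omega\nabla z\cdot\nabla v$ and its norm $\|\cdot\|$. The norm of $W^{2,p}(\Omega)$ is $\|\cdot\|_{2,p}$. This space is compactly embedded in $H^1(\Omega)$ and in $C(\overline\Omega)$. The operator $G=(-\Delta)^{-1}$ is an isometry of $V^*$ onto $V$, and it maps $L^p\subset V^*$ continuously into $W^{2,p}$.

DEFINITION 2.1 ([5], [13]). A property holds for *almost every* element of a separable Banach space $X$ if it holds on a Borel set $B$ for which there is an $X$-valued random variable $Y$ with $\mathbb P(x+Y\in B)=1$ for every $x\in X$.

Such a set is dense. In finite dimensions the notion agrees with that of Lebesgue.

A half-open dyadic cube $Q$ of side $r\le1$ is called *interior* if the closed concentric cube of side $3r$ lies in $\Omega$. Dyadic subcubes of interior cubes are interior. We put

$$\theta_\varepsilon(s)=\frac{e^{-s^2/2\varepsilon^2}}{\sqrt{2\pi}\,\varepsilon},\qquad \mathcal W_{p,R}=\{w\mid \|w-c\|_{2,p}\le R\text{ for some }c\in\mathbb R\}.$$

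DEFINITION 2.2. A function $y_0\in V$ is *regularizing* if for every $p>N/2$ and $R>0$ there are $M,\kappa>0$ such that, for every interior cube $Q$ of side $r$,

(a) $\displaystyle\int_Q\theta_\varepsilon(y_0+w)\,dx\le Mr^{N-2+\kappa}$ for all $\varepsilon>0$ and $w\in\mathcal W_{p,R}$;

(b) this integral converges as $\varepsilon\downarrow0$, uniformly in $w\in\mathcal W_{p,R}$.

A load $g\in V^*$ is *regularizing* if $Gg$ is.

THEOREM 2.1. *Let $N\ge2$. Then almost every function in $V$ is regularizing. Equivalently, almost every load in $V^*$ is regularizing.*

Since the spaces $W^{2,p}$ decrease with $p$, it is enough to consider $N/2<p<N$. For the rest of this section we write

$$\gamma=2-N/p\in(0,1).$$

The following lemma is a form of the construction in [2].

LEMMA 2.1. *Let $w\in\mathcal W_{p,R}$, let $Q$ be an interior cube, and let $0<\eta<1$. There is a finite partition of $Q$ into dyadic cubes with the following properties, where $c,C>0$ depend only on $N,p,R$.*

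(i) *On each member, $w$ differs by at most $\eta/2$ from an affine function.*

(ii) *Each member other than $Q$ has side at least $c\eta^{1/\gamma}$.*

(iii) *Any subfamily of total volume at most $m$ has at most $1+Cm^{\gamma/2}\eta^{-N/2}$ members.*

PROOF. By the Sobolev and Poincaré inequalities, on a cube $E$ of side $s$ the uniform distance from $w$ to the affine functions is at most $C_0s^\gamma\|D^2w\|_{L^p(E)}$. Starting from $Q$, subdivide every cube for which this quantity exceeds $\eta/2$. The process stops and gives (i) and (ii).

Subdivided cubes of the same size are disjoint. Hence at most $C(s^\gamma/\eta)^p$ members other than $Q$ have side $s$. A subfamily of volume at most $m$ also has at most $ms^{-N}$ members of that side. Use the first bound for $s\le m^{1/(2p)}\eta^{1/2}$ and the second for larger $s$. Summing over dyadic $s$ gives (iii).

PROOF OF THEOREM 2.1. The regularizing functions form a Borel set. Indeed, $p,R,M,\kappa$ may be taken rational, and each integral in Definition 2.2 is continuous in $y_0$. Thus (a) is a closed condition, and the uniform Cauchy criterion expresses (b) through countably many closed conditions.

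*Step 1. The random function.* For $n\ge1$ put $\rho_n=2^{-n}$ and $\sigma_n=n^{-2}\rho_n$. Choose $\psi\in C_c^\infty((-1,1)^N)$ with $\sum_{k\in\mathbb Z^N}\psi(x-k)^2=1$. With independent standard normal variables $\xi_{n,k}$, set

$$Z_n(x)=\sum_k\xi_{n,k}\,\psi(2^nx-k),$$

where only the terms supported in $\Omega$ are retained. If $x$ lies in an interior cube of side at least $\rho_n$, then $Z_n(x)$ is standard normal.

Fix an arbitrary $y_1\in V$ and define

$$y_{n+1}=y_n+(\sigma_n^2-\sigma_{n+1}^2)^{1/2}Z_{n+1}.$$

Since $\mathbb E\|Z_n\|^2\le C\rho_n^{-2}$, we have $\mathbb E\|y_{n+1}-y_n\|\le Cn^{-2}$. Hence, almost surely, $y_n$ converges in $V$ to $y_\infty=y_1+Y$, where $Y$ does not depend on $y_1$. By the Borel–Cantelli lemma, almost surely all retained $\xi_{n,k}$ satisfy $|\xi_{n,k}|\le n$ for large $n$. Thus

$$\|y_{n+1}-y_n\|_\infty\le\rho_n\qquad\text{for large }n.\tag{2.1}$$

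We shall prove that $y_\infty$ is almost surely regularizing by studying

$$L_n(E,w)=\int_E\theta_{\sigma_n}(y_n+w)\,dx\ \le\ |E|/\sigma_n.\tag{2.2}$$

*Step 2. Affine perturbations.* Let $E$ be a dyadic cube contained in an interior cube of side at least $\rho_n$, and let $\ell$ be affine. Condition on $Z_2,\dots,Z_n$. By the convolution rule for Gaussian densities, the conditional mean of $L_{n+1}(E,\ell)$ is $L_n(E,\ell)$.

Split the integral along the dyadic cells of side $\rho_{n+1}$. Each part lies in $[0,b]$, where

$$b=\rho_{n+1}^N/\sigma_{n+1}\le Cn^2\rho_n^{N-1}.$$

It depends only on the variables $\xi_{n+1,k}$ at the vertices of its cell. Sorting the cells by parity therefore gives $2^N$ families, each consisting of conditionally independent variables.

For independent $X_i\in[0,b]$, Bernstein's inequality gives

$$\Big|\sum(X_i-\mathbb EX_i)\Big|\le\Big(2bt\sum\mathbb EX_i\Big)^{1/2}+bt$$

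outside an event of probability at most $2e^{-t}$. Take $t=n^3$ and use the inequality between the arithmetic and geometric means. Outside an event of probability at most $2^{N+1}e^{-n^3}$ we obtain

$$|L_{n+1}(E,\ell)-L_n(E,\ell)|\le n^{-2}L_n(E,\ell)+Cn^7\rho_n^{N-1}.\tag{2.3}$$

Call $(E,\ell)$ *admissible at stage $n$* if, in addition, $E$ has side at least $2^{-n^2}$ and the coefficients of $\ell$ lie in $2^{-n^2}\mathbb Z\cap[-2^{n^2},2^{n^2}]$. There are at most $2^{Cn^2}$ admissible pairs. Hence, almost surely, (2.3) holds for all admissible pairs and all large $n$.

We fix a realization with all these properties, and then fix $p$ and $R$. The rest of the proof is deterministic. Constants, and the meaning of "large $n$", may depend on these data, but not on $n$, $Q$ or $w$. We write $A\lesssim B$ for $A\le Cn^CB$.

*Step 3. General perturbations.* Let $Q$ be interior, of side $r\ge\rho_n$, and let $w\in\mathcal W_{p,R}$. Let $\mathcal P$ be the partition of Lemma 2.1 for $\eta=n^{-3}\sigma_n$. We claim that, for large $n$ and all $E\in\mathcal P$,

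$$|L_{n+1}(E,w)-L_n(E,w)|\le C_1n^{-2}L_n(E,w)+C_1n^7\rho_n^{N-1}.\tag{2.4}$$

Choose $c$ with $\|w-c\|_{2,p}\le R$, and let $i\in\{n,n+1\}$. If $|c|>2^{n^2-1}$, Chebyshev's inequality shows that $\{|y_i+w|<|c|/2\}$ has measure at most $C4^{-n^2}$. Then $L_i(Q,w)\le\rho_n^N$ for large $n$, and (2.4) follows.

Suppose now that $|c|\le2^{n^2-1}$. On a member $E$ of side $s$, the affine approximation of $w$ has slope at most $C/s$, and $1/s\le2^{Cn}$. Rounding its coefficients gives an admissible pair $(E,\ell)$ with $|w-\ell|\le\eta$ on $E$.

For $|a-a'|\le\eta$ and large $n$ we have

$$|\theta_{\sigma_i}(a)-\theta_{\sigma_i}(a')|\le Cn^{-2}\min\{\theta_{\sigma_i}(a),\theta_{\sigma_i}(a')\}+\rho_n^N.\tag{2.5}$$

Indeed, if $|a|\le n\sigma_i$, the logarithm of the ratio of the two values is $O(n^{-2})$. Otherwise both values are at most $\sigma_i^{-1}e^{-n^2/8}$. Passing from $w$ to $\ell$ by (2.5), applying (2.3), and passing back proves (2.4).

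Define

$$\delta_n=\Big(|L_{n+1}(Q,w)-L_n(Q,w)|-C_1n^{-2}L_n(Q,w)\Big)^+.$$

Summing (2.4) and using Lemma 2.1(iii) with $m=r^N$, we get

$$\delta_n\lesssim\rho_n^{N-1}+r^{N\gamma/2}\rho_n^{N/2-1}.\tag{2.6}$$

Let $n_*$ be a threshold beyond which all our statements for large $n$ hold, including those in Step 5. Let $n_0$ be the least $n\ge n_*$ with $\rho_n\le r^{2-\gamma}$. Then $n_0\le C(1+|\log r|)$ and $\rho_{n_0}\ge C^{-1}r^{2-\gamma}$. By (2.2) and the convergence of $\prod(1+C_1n^{-2})$,

$$L_n(Q,w)\le C\Big(n_0^2\,r^{N-2+\gamma}+\sum_{n_0\le i<n}\delta_i\Big)\qquad(n\ge n_0).\tag{2.7}$$

*Step 4. The case $N\ge3$.* Here the bound (2.6) is summable in $n$. Since

$$N\gamma/2+(2-\gamma)(N/2-1)=N-2+\gamma,$$

it gives

$$\sum_{i\ge n_0}\delta_i\le Cn_0^C\,r^{N-2+\gamma}.\tag{2.8}$$

*Step 5. The case $N=2$.* Now (2.6) is not summable. Together with (2.7), it still gives $L_n(Q,w)\lesssim1$ for $n\ge n_0$ and all $w\in\mathcal W_{p,R}$. We use this bound to discard most members of $\mathcal P$.

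Write $\rho=\rho_n$, $\tau=\rho^{1/4}$, and

$$A=\{x\in Q\mid |y_n+w|\le\tau\},\qquad A'=\{x\in Q\mid |y_n+w|\le\tau/2\}.$$

Since $\mathcal W_{p,R}$ is invariant under the addition of constants,

$$|A|\le2\int_{-2\tau}^{2\tau}L_n(Q,w-c)\,dc\lesssim\tau.$$

By (2.1), the integrands of $L_n$ and $L_{n+1}$ are at most $\rho^2$ on $Q\setminus A'$ for large $n$. Divide the members $E$ of $\mathcal P$ into three classes.

The first class consists of those with $|E\cap A'|\le\rho^3$. For them $L_n(E,w)+L_{n+1}(E,w)\lesssim\rho^2$. As $\#\mathcal P\lesssim\rho^{-1}$, their total contribution to $\delta_n$ is $\lesssim\rho$.

The second class consists of the other members with $|E\cap A|\ge|E|/2$. Their total volume is $\lesssim\tau$. By Lemma 2.1(iii), their number is $\lesssim\rho^{\gamma/8-1}$.

On a member of the remaining class, the function $z=(\tau-|y_n+w|)^+$ vanishes on at least half of $E$, and is at least $\tau/2$ on a subset of measure greater than $\rho^3$. The planar Sobolev–Poincaré inequality gives

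$$\tfrac14\rho^{3/4}\le\Big(\frac1{|E|}\int_Ez^{24}\Big)^{1/12}\le C\int_E|\nabla(y_n+w)|^2.$$

The gradients of $y_n+w$ are bounded in $L^2(\Omega)$, so there are at most $C\rho^{-3/4}$ such members.

Applying (2.4) only to the last two classes, we obtain $\delta_n\lesssim\rho_n^{\gamma/8}$. Hence

$$\sum_{i\ge n_0}\delta_i\le Cn_0^C\,r^{\gamma/8}.\tag{2.9}$$

*Step 6. Passage to the limit.* In every dimension $N\ge2$, (2.7)–(2.9) give

$$L_n(Q,w)\le Mr^{N-2+\kappa}\qquad(n\ge n_0),\qquad\kappa=\gamma/9.$$

The increments of $L_n(Q,w)$ are thus bounded by a summable sequence independent of $w$. So $L_n(Q,w)$ converges to a limit $L(Q,w)$, uniformly on $\mathcal W_{p,R}$.

For fixed $n$, the functions $c\mapsto L_n(Q,w-c)$ have a common Lipschitz constant. Therefore the functions $c\mapsto L(Q,w-c)$ are uniformly equicontinuous. Finally, let $n\to\infty$ in the identity

$$\int_{\mathbb R}\theta_\varepsilon(c)L_n(Q,w-c)\,dc=\int_Q(\theta_\varepsilon*\theta_{\sigma_n})(y_n+w)\,dx.$$

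This yields

$$\int_Q\theta_\varepsilon(y_\infty+w)\,dx=\int_{\mathbb R}\theta_\varepsilon(c)L(Q,w-c)\,dc.$$

The bound on $L$ gives (a), and its equicontinuity gives (b). The theorem is proved.

REMARK 2.1. For $N=1$ no function in $H^1_0$ satisfies (a). Such a function $y_0$ is differentiable at some point $x_0$ inside an interior cube $Q$. For a suitable affine $w$ we have $y_0+w=o(|x-x_0|)$, and then $\int_Q\theta_\varepsilon(y_0+w)\to\infty$.

## 3. The case of a regularizing load

Let $g$ be a regularizing load, and put $y_g=Gg$. The exponent $p\in(N/2,\infty)$ and the law $\beta$ of finite total variation are arbitrary. We write $\beta_\varepsilon=\beta*\theta_\varepsilon$ and

$$\mathcal B_R=\{w\in V\mid\|w\|_{2,p}\le R\}.$$

This set is convex and compact in $V$, and we give it the topology of $V$. Let $e_1,e_2,\dots$ be the Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Let $P_k$ be the orthogonal projection of $V$ onto $V_k=\operatorname{span}\{e_1,\dots,e_k\}$.

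LEMMA 3.1. *Let $R>0$.*

(i) *For $y\in y_g+\mathcal B_R$, all level sets of $y$ have measure zero. Moreover, $\beta'_\varepsilon(y)\,dx$ converges against $C_c(\Omega)$ to a locally finite signed measure $\mu_y$.*

(ii) *There is a compact self-adjoint operator $K_y$ on $V$ such that*

$$(K_yz,v)=\int_\Omega zv\,d\mu_y\qquad(z,v\in C_c^\infty(\Omega)).$$

*On $y_g+\mathcal B_R$, the map $y\mapsto K_y$ is continuous in the operator norm, and $\|(I-P_k)K_y\|\to0$ uniformly as $k\to\infty$.*

(iii) *For $y,y'\in y_g+\mathcal B_R$,*

$$G\beta(y')-G\beta(y)=\int_0^1K_{y+t(y'-y)}(y'-y)\,dt.\tag{3.1}$$

PROOF. Since $\theta_\varepsilon(0)\to\infty$, condition (a) shows that the level sets are null. We have

$$\beta'_\varepsilon(y)=\int_{\mathbb R}\theta_\varepsilon(y-c)\,d\beta(c).$$

Hence $\int_Q|\beta'_\varepsilon(y)|\le Cr^{N-2+\kappa}$ for every interior cube $Q$ of side $r$, and $\int_Q\beta'_\varepsilon(y)$ converges uniformly in $y$.

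A function $\phi\in C_c(\Omega)$ is a uniform limit of dyadic step functions on a fixed finite union of interior cubes. So $\int\phi\,\beta'_\varepsilon(y)$ also converges uniformly in $y$. This proves (i), and shows that $y\mapsto\int\phi\,d\mu_y$ is continuous. A neighbourhood of $\overline Q$ is covered by $6^N$ interior cubes of side $r/4$, whence

$$|\mu_y|(Q)\le Cr^{N-2+\kappa}.\tag{3.2}$$

Let $z\in C_c^\infty(\Omega)$. On each subcube of $Q$ of side $2^{-i}r$, let $z_i$ be the mean of $z$. By (3.2) and the Poincaré inequality,

$$\int_Q|z_{i+1}-z_i|^2\,d|\mu_y|\le C(2^{-i}r)^\kappa\int_Q|\nabla z|^2,\qquad\int_Qz_0^2\,d|\mu_y|\le Cr^{\kappa-2}\int_Qz^2.$$

Since $z_i\to z$ uniformly, the triangle inequality gives

$$\int_Qz^2\,d|\mu_y|\le Cr^\kappa\int_Q\big(|\nabla z|^2+r^{-2}z^2\big).$$

The maximal interior cubes partition $\Omega$. Given a dyadic $\delta<1$, subdivide those of side greater than $\delta$ into cubes of side $\delta$. On the others, $\operatorname{dist}(\cdot,\partial\Omega)\le Cr$. Summation and Hardy's inequality give

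$$\int_\Omega z^2\,d|\mu_y|\le C\delta^\kappa\big(\|z\|^2+\delta^{-2}\|z\|_{L^2}^2\big).\tag{3.3}$$

Thus the inclusion of $C_c^\infty(\Omega)$ in $L^2(|\mu_y|)$ extends to $V$, and (3.3) persists. The operators $K_y$ are therefore well defined, self-adjoint and uniformly bounded.

For $z\perp V_k$ we have $\|z\|_{L^2}^2\le\lambda_{k+1}^{-1}\|z\|^2$. Letting first $k\to\infty$ and then $\delta\to0$ in (3.3), we see that $\|(I-P_k)K_y\|\to0$ uniformly. Hence $P_kK_yP_k\to K_y$ in norm, uniformly in $y$. The function $y\mapsto(K_yz,v)$ is continuous for $z,v\in C_c^\infty(\Omega)$, and by density for all $z,v\in V$. Assertion (ii) follows.

For $v\in C_c^\infty(\Omega)$,

$$\int\big(\beta_\varepsilon(y')-\beta_\varepsilon(y)\big)v=\int_0^1\!\!\int\beta'_\varepsilon\big(y+t(y'-y)\big)(y'-y)v\,dx\,dt.$$

Since $\beta$ has at most countably many discontinuities, (i) allows us to pass to the limit on the left. On the right we use the uniform convergence established above, with $\phi=(y'-y)v\in C_c(\Omega)$. The function $y'-y$ can be approximated by elements of $C_c^\infty(\Omega)$ both in $V$ and uniformly on compact sets. So the limiting identity is (3.1) tested against $v$.

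Accordingly, the equation $-\Delta z+\mu_yz=h$ will mean $z+K_yz=Gh$. Where $y$ is $C^1$ with nonzero gradient, a jump of $\beta$ of size $b$ at $c$ contributes to $\mu_y$ the surface measure of $\{y=c\}$ with density $b/|\nabla y|$, as in [6], [16].

THEOREM 3.1. *Let $g$ be regularizing, let $\beta$ have finite total variation, and let $N/2<p<\infty$. Then:*

(i) *For every $u\in L^p$, the set $S(u)$ is nonempty. It consists of those $y\in y_g+(V\cap W^{2,p})$ for which $-\Delta y+\beta(y)=g+u$.*

(ii) *$\mathcal F$ is a $C^1$ submanifold of $V\times L^p$. At each of its points, the Clarke tangent cone is*

$$T_{\mathcal F}(y,u)=\{(z,h)\in V\times L^p\mid-\Delta z+\mu_yz=h\}.\tag{3.4}$$

(iii) *The projection $\mathcal F\to L^p$ is a proper Fredholm map of index zero.*

PROOF. If $y\in S(u)$, then $\xi=g+u+\Delta y$ satisfies $|\langle\xi,v\rangle|\le\|\beta\|_\infty\|v\|_{L^1}$. Hence $\xi\in L^\infty$ and $y-y_g=G(u-\xi)\in W^{2,p}$. For every function $y\in y_g+\mathcal B_R$, Lemma 3.1(i) gives $j^0(y;v)=\beta(y)v$ almost everywhere. Thus (1.2) is equivalent to

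$$w=\Psi(w,u):=G\big(u-\beta(y_g+w)\big),\qquad w=y-y_g\in V\cap W^{2,p}.$$

The map $\Psi$ is continuous on each $\mathcal B_R\times L^p$, and

$$\|\Psi(w,u)\|_{2,p}\le C\big(\|u\|_{L^p}+\|\beta\|_\infty\big)\tag{3.5}$$

with $C$ independent of $R$. Schauder's theorem gives a solution, which proves (i). Compactness of $\mathcal B_R$ shows that the projection is proper.

Fix a solution $(\bar w,\bar u)$. By (3.5), choose $R$ such that $\|\Psi(w,u)\|_{2,p}\le R-1$ whenever $\|u-\bar u\|_{L^p}\le1$. Then choose $P=P_k$ with $\|(I-P)K_y\|\le1/2$ on $y_g+\mathcal B_R$. For $e\in V_k$ consider the map

$$w\longmapsto e+(I-P)\Psi(w,u)=\Psi(w,u)+\big(e-P\Psi(w,u)\big).\tag{3.6}$$

By (3.1), it has Lipschitz constant $1/2$ on $\mathcal B_R$ for the norm of $V$.

The last term in (3.6) is a continuous $V_k$-valued function which vanishes at $(w,e,u)=(\bar w,P\bar w,\bar u)$. Its $W^{2,p}$ norm is therefore at most $1$ near that point. Consequently, for small $\delta>0$ and all $(e,u)$ in a product $O$ of small balls about $P\bar w$ and $\bar u$, the map (3.6) sends

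$$\{w\in\mathcal B_R\mid\|w-\bar w\|\le\delta\}$$

into itself. Its fixed point $W(e,u)$ is Lipschitz in $(e,u)$ and satisfies $PW(e,u)=e$.

Subtract the fixed point equations at two points of $O$, and use (3.1) and the norm continuity of $K_y$. It follows that $W:O\to V$ is of class $C^1$, with

$$DW(e,u)(\dot e,h)=\big(I+(I-P)K_y\big)^{-1}\big(\dot e+(I-P)Gh\big),\qquad y=y_g+W(e,u).\tag{3.7}$$

The solutions near $(\bar w,\bar u)$ are exactly the pairs $(W(e,u),u)$ for which

$$\Theta(e,u):=W(e,u)-\Psi(W(e,u),u)=0.\tag{3.8}$$

The map $\Theta$ takes its values in $V_k$. By (3.1) it is of class $C^1$, and

$$D\Theta(e,u)(\dot e,h)=z+K_yz-Gh,\qquad z=DW(e,u)(\dot e,h).\tag{3.9}$$

For $h\in V_k$, the map (3.6) is unchanged when $u$ is replaced by $u+h$. Thus, within $O$,

$$W(e,u+h)=W(e,u),\qquad\Theta(e,u+h)=\Theta(e,u)-Gh\qquad(h\in V_k).\tag{3.10}$$

In particular $D\Theta$ is onto, and (3.8) defines a $C^1$ manifold. Since $PW=e$, the map $(e,u)\mapsto(y_g+W(e,u),u)$ embeds this manifold in $V\times L^p$. Formulas (3.7) and (3.9) identify its tangent space, which is also its Clarke tangent cone, with (3.4).

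Finally, the differential of the projection has a kernel isomorphic to $\ker(I+K_y)$. Its range consists of the $h$ with $\int hq=0$ for all $q\in\ker(I+K_y)$. Hence it is Fredholm of index zero.

We call $y\in S(u)$ *nondegenerate* if $I+K_y$ is invertible. We call a control $u$ *regular* if all $y\in S(u)$ are nondegenerate.

COROLLARY 3.1. *Under the hypotheses of Theorem 3.1, suppose that $\beta(s)+\alpha s$ is nondecreasing for some $\alpha<\lambda_1$. Then $S:L^p\to V$ is single-valued and of class $C^1$ on all of $L^p$.*

PROOF. The state equation is strongly monotone, so its solution is unique. Moreover $\mu_y\ge-\alpha\,dx$, so $I+K_y$ is invertible. Apply the inverse function theorem to the projection.

REMARK 3.1. Corollary 3.1 fails for every load $g\in L^p$. Take $j(s)=|s|$ and $u=t-g$ with a constant $t\ge0$. The solution is $(t-1)^+G1$, which is not differentiable at $t=1$.

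THEOREM 3.2. *Let $\beta$ have finite total variation and let $N/2<p<\infty$.*

(i) *If $g$ is regularizing, the regular controls form an open dense subset of $L^p$. Near a regular control, $S$ consists of finitely many disjoint $C^1$ branches.*

(ii) *For almost every $g\in V^*$, the inequality (1.2) with $u=0$ has finitely many solutions.*

PROOF. (i) Properness and the inverse function theorem give openness and the description of $S$. Let $\Sigma$ be the set of controls which are not regular. With independent standard normal variables $\xi_i$, put

$$U=\sum_i2^{-i}\xi_i\,e_i/\|e_i\|_{L^p}.$$

We show that

$$\mathbb P(u_1+U\in\Sigma)=0\qquad(\forall u_1\in L^p).\tag{3.11}$$

Cover $\mathcal F$ by countably many of the neighbourhoods described by (3.8). For one of them, let $\Sigma'$ be the set of controls having a degenerate solution in it. By properness, $\Sigma'$ is an $F_\sigma$ set.

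By (3.7) and (3.9), $D_e\Theta$ is singular at a degenerate solution. Fix $u$ in the second factor of $O$. If $h\in V_k$ and $u+h\in\Sigma'$, then (3.10) shows that $Gh$ is a critical value of $\Theta(\cdot,u)$. Sard's theorem for $C^1$ maps between spaces of equal dimension implies that $\Sigma'$ meets every coset of $V_k$ in a null set. Fubini's theorem now gives (3.11). In particular $\Sigma$ has empty interior.

(ii) For $m,l\in\mathbb N$, consider the set of loads, regularizing or not, which admit $m$ solutions at mutual distances at least $1/l$. This set is closed. Indeed, every solution has the form $Gg-G\xi$ with $\|\xi\|_\infty\le\|\beta\|_\infty$. So solutions for convergent loads have subsequences converging in $V$. Their limits solve (1.2), by Fatou's lemma and the upper semicontinuity of $j^0$. It follows that the loads with finitely many solutions form a Borel set $B$.

Let $Y$ be the random function of Section 2, taken independent of $U$, and let $g_1\in V^*$. Almost surely $g_1-\Delta Y$ is regularizing. By (3.11), $U$ is then almost surely a regular control for this load. Hence $\mathbb P(g_1-\Delta Y+U\in B)=1$, as required.

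We now return to (1.1). For a lower semicontinuous $\varphi$, the Rockafellar derivative is

$$\varphi^\uparrow(\bar u;h)=\lim_{\varepsilon\downarrow0}\ \limsup_{\substack{u\to\bar u,\ \varphi(u)\to\varphi(\bar u)\\ t\downarrow0}}\ \inf_{\|h'-h\|_{L^p}<\varepsilon}\frac{\varphi(u+th')-\varphi(u)}t.$$

Let $M(u)$ denote the set of minimizers in (1.1). As usual, $\inf\emptyset=+\infty$.

THEOREM 3.3. *Under the hypotheses of Theorem 3.1, let $J$ be locally Lipschitz on $V\times L^p$. Then $\varphi$ is finite and lower semicontinuous, and for all $\bar u,h\in L^p$,*

$$\varphi^\uparrow(\bar u;h)\le\sup_{y\in M(\bar u)}\ \inf\{J^0(y,\bar u;z,h)\mid z\in V,\ -\Delta z+\mu_yz=h\}.\tag{3.12}$$

*Suppose further that $J$ is of class $C^1$ and that $\bar u$ is regular, with branches $S_1,\dots,S_m$. Let $I_0$ be the set of indices $i$ such that $\bar u$ lies in the closure of the interior of $\{u\mid S_i(u)\in M(u)\}$. Then*

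$$\varphi^\uparrow(\bar u;h)=\max_{i\in I_0}\int_\Omega\big(J_u(y_i,\bar u)+q_i\big)h\,dx,\tag{3.13}$$

*where $y_i=S_i(\bar u)$ and $-\Delta q_i+\mu_{y_i}q_i=J_y(y_i,\bar u)$.*

PROOF. Properness gives attainment and lower semicontinuity. For (3.12) we follow [14], with properness in place of finite dimensionality.

Fix $\varepsilon>0$, take $u_n,t_n$ realizing the upper limit, and choose $y_n\in M(u_n)$. Along a subsequence, $y_n\to y\in M(\bar u)$. Let $-\Delta z+\mu_yz=h$. By (3.4), there are $(z_n,h_n)\to(z,h)$ with $(y_n,u_n)+t_n(z_n,h_n)\in\mathcal F$. Hence

$$\varphi(u_n+t_nh_n)-\varphi(u_n)\le J(y_n+t_nz_n,u_n+t_nh_n)-J(y_n,u_n).$$

Divide by $t_n$ and pass to the limit to obtain (3.12).

In the regular case put $\varphi_i(u)=J(S_i(u),u)$. Since $K_{y_i}$ is self-adjoint, $\varphi_i'(\bar u)=J_u(y_i,\bar u)+q_i$. The finitely many relatively closed sets $\{\varphi=\varphi_i\}$ cover a neighbourhood of $\bar u$, so the union of their interiors is dense there. By continuity, $\varphi=\min_{i\in I_0}\varphi_i$ near $\bar u$. This gives "$\le$" in (3.13). Difference quotients taken at interior points of $\{\varphi=\varphi_i\}$ give "$\ge$".

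## 4. Applications

Consider the optimal control problem

$$(P)\qquad J(y,u)\to\inf,\qquad y\in S(u),\quad u\in U_{\rm ad},$$

where $U_{\rm ad}\subset L^p$ is closed and $J:V\times L^p\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. Normal cones are understood in the sense of Clarke. Recall that $J$ is directionally Lipschitz at a point if and only if its epigraph has a hypertangent at the corresponding point [7, Section 2.9].

THEOREM 4.1. *Let $g$ be regularizing, let $\beta$ have finite total variation, and let $N/2<p<\infty$. Let $(\bar y,\bar u)$ be a local minimizer of $(P)$ at which $J$ is finite and directionally Lipschitz in at least one direction. Then there exist $q\in V$ and*

$$(y^*,u^*,-\lambda)\in N_{\operatorname{epi}J}\big(\bar y,\bar u,J(\bar y,\bar u)\big),$$

*not all zero, such that*

$$-\Delta q+\mu_{\bar y}\,q=y^*,\qquad0\in q+u^*+N_{U_{\rm ad}}(\bar u).\tag{4.1}$$

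*Suppose, in addition, that $J$ is Lipschitz near $(\bar y,\bar u)$, and that no nonzero solution of $-\Delta q+\mu_{\bar y}q=0$ satisfies $-q\in N_{U_{\rm ad}}(\bar u)$. Then one may take $\lambda=1$ and $(y^*,u^*)\in\partial J(\bar y,\bar u)$.*

PROOF. A closed set with a hypertangent $d$ at a boundary point is locally the epigraph, in the direction $d$, of a Lipschitz function on a complementary hyperplane ([18]; the construction is the same in a Banach space). Hence, near the point in question, $\operatorname{epi}J=\{\chi\le0\}$ for a Lipschitz function $\chi$ which satisfies $0\notin\partial\chi\subset N_{\operatorname{epi}J}$ at that point.

Take $P,W,\Theta$ from the proof of Theorem 3.1, and write $K=K_{\bar y}$. Locally, $(P)$ becomes

$$t\to\inf,\qquad\chi(y_g+W(e,u),u,t)\le0,\qquad\Theta(e,u)=0,\qquad u\in U_{\rm ad}.$$

This problem has one Lipschitz inequality, finitely many $C^1$ equations and a closed constraint set. Clarke's multiplier rule [7, Theorem 6.1.1] provides multipliers $\lambda\ge0$, $\lambda'\ge0$ and $q_0\in V_k$, not all zero, for the objective, the inequality and the equations. By the chain rule [7, Theorem 2.3.10] and (3.9), there are $(y^*,u^*,-\lambda)\in\lambda'\partial\chi$ and $\nu\in N_{U_{\rm ad}}(\bar u)$ such that

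$$\langle y^*,z\rangle+\langle u^*+\nu,h\rangle+(q_0,\,z+Kz-Gh)=0\tag{4.2}$$

whenever $z=DW(\dot e,h)$ for some $\dot e\in V_k$.

By (3.7), these pairs $(z,h)$ form the kernel of the operator

$$(z,h)\mapsto(I-P)(z+Kz-Gh).$$

It maps onto $V_k^\perp$, because $\|(I-P)K\|\le1/2$. Hence there is $q_1\in V_k^\perp$ such that (4.2) holds for all $(z,h)\in V\times L^p$ with $q_0+q_1$ in place of $q_0$. Putting $q=-(q_0+q_1)$ gives (4.1).

If $(y^*,u^*,\lambda)=0$, then $\lambda'=0$, since $0\notin\partial\chi$. In that case $Pq=-q_0\ne0$. So the multipliers are not all zero.

If $J$ is Lipschitz near $(\bar y,\bar u)$, the normal cone to its epigraph is generated by $\partial J\times\{-1\}$. Then $\lambda=0$ would force $y^*=0$, $u^*=0$ and $q\ne0$, contrary to the last hypothesis. Dividing by $\lambda$ finishes the proof.

REMARK 4.1. The last hypothesis holds if $\bar y$ is nondegenerate, and in particular under the assumption of Corollary 3.1. It also holds if $\bar u$ is an interior point of $U_{\rm ad}$. For $N=2,3$ the usual control space $L^2(\Omega)$ is allowed.

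REMARK 4.2. For $\lambda=1$, the system (4.1) is the optimality condition of [14, Theorem 4.1] with the normal cone to $\mathcal F$ made explicit. Here the control space is infinite dimensional, and neither a continuous selection of minimizers nor an interior tangent to $U_{\rm ad}$ is required. By Theorem 2.1, the exceptional set of loads is negligible in the sense of Definition 2.1, and it does not depend on $\beta$, $p$, $J$ or $U_{\rm ad}$.
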